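# The Price of the Weights in Games with Non-negative Weighted Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Dong and Wang [ZDW25] introduced games with non-negative weighted regret, a class that contains harmonic games and games with non-negative regret. Their convergence bounds grow polynomially with the ratio $\kappa$ of the largest weight to the smallest. We determine how much of this dependence is unavoidable. With exact payoff vectors as feedback and $d$ actions in total, an $\epsilon$-approximate Nash equilibrium can be found in $\mathrm{poly}(d)\log\log(\kappa/\epsilon)$ rounds. This is an exponential improvement over the ellipsoid method in both $\kappa$ and $\epsilon$. The factor $\log\log\kappa$ is necessary. In particular, without a bound on the weights, $n$-player binary-action games in this class require $2^{\Omega(\sqrt n)}$ rounds, although harmonic games and games with non-negative regret both take polynomially many. Under corruption level $C$ the dependence becomes linear: order $\kappa C$ rounds are necessary and sufficient, up to logarithms and factors polynomial in $d$, until an exponential cap is reached.

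## 1 Introduction

Finding an approximate Nash equilibrium of a general $n$-player game requires exponentially much communication [BR17]. Positive results on learning therefore rely on structure, and a useful structural condition is that the players' regrets always have a non-negative sum [APFS22].

Harmonic games can violate this condition. Zhou, Dong and Wang [ZDW25] observed that they satisfy it once each regret is multiplied by a positive weight, and they analyzed optimistic mirror descent (OMD) in all games that admit such weights. The definition only asks that the weights exist. They are not given to the players, and their ratio $\kappa$ may be arbitrarily large. With a common learning rate, the resulting bound is of order $\kappa^2/\epsilon^2$ rounds.

Does the existence of the weights alone make a game easy to learn, and if not, what do they cost? Table 1 summarizes our answer.

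**Table 1.** Rounds needed to find an $\epsilon$-approximate Nash equilibrium. Factors polynomial in the total number of actions are suppressed.

| | Exact feedback | Corruption level $C$ |
|---|---|---|
| OMD [ZDW25] | $\kappa^2/\epsilon^2$ | $(\kappa^2+\kappa^{3/2}C)/\epsilon^2$ |
| Ellipsoid approach of [AFSZ25] | $\mathrm{polylog}(\kappa/\epsilon)$ | – |
| Our upper bounds | $\log\log(\kappa/\epsilon)$ | $(1+\kappa C/\epsilon)\log(\kappa/\epsilon)$ |
| Our lower bounds (constant $\epsilon$) | $\min\{\log\log\kappa,\,2^{c\sqrt n}\}$ | $\min\{\kappa C,\,2^{cn}\}$ |

With exact feedback the weights cost $\log\log\kappa$. The cost is small, but it cannot be removed, so the weighted class is superpolynomially harder than either of the two classes it unifies. With corruption, the weights cost a factor linear in $\kappa$.

We count rounds only. The lower bounds hold for every procedure that learns from payoff vectors, including all variants of OMD. The upper bounds pool the players' feedback, and we do not claim that they are computationally efficient.

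## 2 Related Works

**Learning in games with conflicting interests.** Harmonic games come from the decompositions of [CMOP11, APSV22]. Optimistic learning converges to their equilibrium set [LMP+24], and does so at an instance-dependent linear rate under a regularity assumption [LBA+26]. The admissible learning rates in these works and in [ZDW25] depend on the weights. We know of no earlier lower bound on the number of rounds in terms of the weights.

**Cutting-plane methods.** The closest work is [AFSZ25]. It solves variational inequalities under the Minty condition in time polynomial in the dimension and $\log(1/\epsilon)$, and it handles harmonic games through a weighted Minty condition. We borrow its strategy of searching for a Minty solution while testing only for equilibrium. Our outer search uses tropical medians [CJ22], in the manner of the balanced queries of [CLY24]. Our inner search uses ordinary centerpoints, as in [BO17].

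**Lower bounds.** We rely on the communication lower bound of [BR17] for general games. Exact feedback needs extra care, because a single mixed query can reveal a payoff table whose entries lie on a known grid [Bab16, HSEK23]. We mask the payoffs with Gaussian noise, using an argument related to lower bounds for adaptive sensing [ACD13]. Numbers of widely separated magnitudes also drive the lower bound of [ABGJ18] for interior point methods.

## 3 Preliminaries

**Notation.** We write $\log$ for the base-two logarithm and $\|\cdot\|$ for the Euclidean norm. Inequalities, products and quotients of vectors are coordinatewise. Distances between distributions are in total variation.

### 3.1 Normal-Form Game

There are $n\ge2$ players with finite action sets $A_i$ and utilities $u_i:A\to[-1,1]$, where $A=\prod_iA_i$. Let $J=\{(i,b):b\in A_i\}$ and $d=|J|$. At a mixed profile $x\in\prod_i\Delta(A_i)$, player $i$ has the payoff vector $v_i(x)=(u_i(b,x_{-i}))_{b\in A_i}$.

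### 3.2 Solution Concepts

Define $r(x)\in[-2,2]^J$ by
$$r_{ib}(x)=u_i(b,x_{-i})-u_i(x).$$
Then $r(x)=\mathbb E_{a\sim x}\,r(a)$. The profile $x$ is an *$\epsilon$-approximate Nash equilibrium*, or $\epsilon$-equilibrium, if no coordinate of $r(x)$ exceeds $\epsilon$. We take $\epsilon\in(0,1]$.

### 3.3 Harmonic Games

A game is *harmonic* if some $\mu\in\mathbb R^J_{>0}$ satisfies $\langle\mu,r(a)\rangle=0$ for all $a\in A$.

## 4 Learning from Payoff Vectors

**Definition 4.1.** A *procedure* knows the action sets and $\epsilon$. In round $t$ it chooses a mixed profile $x^t$, as a possibly random function of the past, and receives $v(x^t)=(v_1(x^t),\dots,v_n(x^t))$. At the end it outputs a mixed profile. Feedback is real-valued, and computation is unrestricted.

This is the feedback used by OMD. Since $x^t$ and $v(x^t)$ determine $r(x^t)$, a procedure can recognize an $\epsilon$-equilibrium when it plays one. Our lower bounds for exact feedback therefore cover best-iterate guarantees.

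The regret of player $i$ along $x^1,\dots,x^T$ is $\mathrm{Reg}_i^T=\max_{b\in A_i}\sum_t r_{ib}(x^t)$.

## 5 Games with Non-negative Weighted Regrets

**Definition 5.1.** A game belongs to $\mathcal G(\kappa)$ if there is $m\in[1,\kappa]^n$ such that $\sum_im_i\mathrm{Reg}_i^T\ge0$ for every finite sequence of profiles.

The class of [ZDW25] is $\bigcup_\kappa\mathcal G(\kappa)$, and $\mathcal G(1)$ consists of the games with non-negative regret.

For $\mu\in\mathbb R^J_{\ge0}$, put $m_i(\mu)=\sum_b\mu_{ib}$. When these numbers are positive, let $x(\mu)$ be the profile with $x_i=\mu_i/m_i(\mu)$. The next lemma is the weighted form of a known duality for the Minty condition [AFSZ25].

**Lemma 5.1.** *A game is in $\mathcal G(\kappa)$ if and only if it has a certificate: a vector $\mu\ge0$ with $m_i(\mu)\in[1,\kappa]$ for all $i$ and $\langle\mu,r(a)\rangle\ge0$ for all $a\in A$. Moreover, in every game and for every $\mu\ge 0$ with all $m_i(\mu)>0$,*
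$$\big\langle\mu,\,r(b,x(\mu)_{-i})\big\rangle=-m_i(\mu)\,r_{ib}(x(\mu)).\tag{1}$$

In harmonic games the weights are free, for an elementary reason.

**Proposition 5.2.** *In a harmonic game, $d$ rounds suffice to find an exact Nash equilibrium with probability one.*

## 6 Round Complexity in Games with Non-negative Weighted Regret

We begin with the upper bound.

**Theorem 6.1.** *There is a randomized procedure, which is not told $\kappa$, that finds an $\epsilon$-equilibrium of every game in $\mathcal G(\kappa)$ in an expected number of rounds*
$$O\big(d^7\log d\cdot\log\log(4d\kappa/\epsilon)\big).$$

Even for $\kappa=1$, this improves the number of payoff-vector evaluations in [AFSZ25] from logarithmic to doubly logarithmic in $1/\epsilon$, for finite games. The procedure searches over the orders of magnitude of the coordinates of a certificate. By multilinearity, a guess of these magnitudes either yields an equilibrium or can be refuted in $\mathrm{poly}(d)$ rounds, whatever the conditioning. Each refutation discards a $1/d$ fraction of the remaining guesses.

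The double logarithm is necessary.

**Theorem 6.2.** *There are constants $\epsilon_1,c>0$ such that the following holds for all large $n$ and all $\kappa\ge2^{4n}$. Suppose that, in every $n$-player binary-action game in $\mathcal G(\kappa)$, a procedure outputs an $\epsilon_1$-equilibrium after $T$ rounds with probability at least $1/2$. Then*
$$T\ge\frac1{2n}\min\Big\{\frac{\log\log\kappa}{\log(4n)},\ 2^{c\sqrt n}\Big\}.$$

Some cap depending on $n$ must appear, since $2^n$ rounds reveal the game. Below our cap, the two theorems match up to a factor polynomial in $n$. Letting $\kappa$ grow and using Proposition 5.2 gives the following separation.

**Corollary 6.3.** *For $n$-player binary-action games and accuracy $\epsilon_1$, polynomially many rounds suffice in harmonic games and in games with non-negative regret. Games with non-negative weighted regret require $2^{\Omega(\sqrt n)}$ rounds.*

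The proof of Theorem 6.2 builds *locks*, which are games that hide a message. A lock of depth $h$ runs two locks of depth $h-1$ on the same players, and the message of the first tells where the second is. Opening it takes twice as long, while it needs only one more group of players. To keep a common certificate, we fit the certificate of the second lock inside the slack of the first. This roughly squares $\log\kappa$ at each level.

## 7 Learning with Corruptions

Following [ZDW25], we now allow the players to depart from the prescribed strategies.

**Definition 7.1.** Under *corruption level* $C$, the procedure prescribes $x^t$ and receives $v(\tilde x^t)$, where an adversary chooses the mixed profiles $\tilde x^t$ subject to $\sum_t\sum_i\|\tilde x_i^t-x_i^t\|_1\le C$. The procedure does not observe $\tilde x^t$.

**Theorem 7.1.** *Given $\kappa$ and $C$, a deterministic procedure finds an $\epsilon$-equilibrium of every game in $\mathcal G(\kappa)$ under corruption level $C$ in $O\big(d\,(1+n\kappa C/\epsilon)\log(n\kappa/\epsilon)\big)$ rounds.*

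This is a noise-tolerant version of the cutting-plane approach. Unlike OMD, it needs a bound on $C$. Its linear dependence on $\kappa C$ is optimal.

**Theorem 7.2.** *Let $n$ be large and $\kappa\ge2n$. Suppose that, in every $n$-player binary-action game in $\mathcal G(\kappa)$ and under corruption level $C$, a procedure outputs an $\epsilon_1$-equilibrium after $T$ rounds with probability at least $1/2$. Then $T>\min\{\kappa C/n^2,\,2^{cn}\}$.*

For example, take $\kappa=2^n$. Polynomially many rounds suffice with exact feedback, whereas one unit of total corruption forces exponentially many.

## 8 Conclusion and Future Directions

Non-negative weighted regret does not by itself make a game learnable in polynomially many rounds. The weights cost $\log\log\kappa$ with exact feedback and essentially $\kappa C$ under corruption.

Three questions remain open. Can Theorem 6.1 be achieved with polynomial computation? Is its factor $\log\log(1/\epsilon)$ necessary when $\kappa=1$? Can the exponent $\sqrt n$ in Corollary 6.3 be replaced by $n$?

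## A Certificates and Harmonic Games

**Proof of Lemma 5.1.** A certificate gives $\sum_im_i(\mu)\mathrm{Reg}_i^T\ge\sum_t\langle\mu,r(x^t)\rangle\ge0$.

Conversely, fix valid weights $m$ and let $X=\{\mu\ge0:m_i(\mu)=m_i\ \forall i\}$. Sequences of pure profiles show that $\max_{\mu\in X}\mathbb E_{a\sim\pi}\langle\mu,r(a)\rangle\ge0$ for every rational distribution $\pi$ on $A$. By continuity this holds for every $\pi$, and the minimax theorem gives a certificate.

For (1), let $x=x(\mu)$ and $x'=(b,x_{-i})$. A player $l\ne i$ contributes $m_l(\mu)(u_l(x')-u_l(x'))=0$. Player $i$ contributes $m_i(\mu)(u_i(x)-u_i(x'))$. ∎

**Proof of Proposition 5.2.** Let $V=\mathrm{span}\{r(a):a\in A\}$. For a proper subspace $V'\subsetneq V$, the set $\{x:r(x)\in V'\}$ lies in the zero set of a nonzero polynomial. Hence the values of $r$ at $d$ independent uniform mixed profiles almost surely span $V$. Choose $\mu>0$ orthogonal to $V$, which exists because the game is harmonic. By (1), $r(x(\mu))=0$. ∎

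## B Analysis for the Upper Bound

Fix a guess $\kappa$ and put $\tau=\epsilon/(2n\kappa)$. For $j=(i,b)\in J$ and $y\in\mathbb R^J_{\ge0}$, define
$$R_j(y)=\sum_{a_{-i}}\Big(\prod_{l\ne i}y_{la_l}\Big)\big(r(b,a_{-i})+\tau\mathbf 1\big).$$
This map is affine in each coordinate of $y$. For $y>0$ it equals $\prod_{l\neq i}m_l(y)$ times $r(b,x(y)_{-i})+\tau\mathbf 1$, so one round evaluates it.

Let $P_0=\{\mu>0:m_i(\mu)\le2\kappa\, m_l(\mu)\ \forall i,l\}$. For $z\in P_0$ we have $\tau\|z\|_1\le\epsilon\, m_i(z)$, so (1) gives
$$r_j(x(z))>\epsilon\quad\Longrightarrow\quad\langle z,R_j(z)\rangle\le0.\tag{2}$$

The procedure maintains the set $P$ of all $\mu\in P_0$ that satisfy
$$0<\langle\mu,R_j(y)\rangle\le\langle\mu,R_j(y')\rangle\tag{3}$$
whenever $R_j(y)$ and $R_j(y')$ have been evaluated and $0<y\le y'$. The case $y=y'$ is included. The set $P$ is convex, is closed under positive scaling, and shrinks over time.

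The next three lemmas hold in every game.

**Lemma B.1.** *Fix $\lambda>0$, and draw $y^1,\dots,y^d$ independently and uniformly from the box $[0,\lambda/(2d)]$. Let $\Lambda=(16d^4)^{d^2}$. With probability at least $1/2$, for all $j\in J$ and $z\in[0,\lambda]$ we can write $R_j(z)=\sum_s\alpha_sR_j(y^s)$ with all $|\alpha_s|\le\Lambda$.*

*Proof.* Let $\gamma=1/(16d^4)$, and let $f$ be affine on $[0,1]$ with $\max|f|=M$. If $|f|<\gamma M$ somewhere, then the slope of $f$ is at least $M/2$ in absolute value. So $\{|f|<\gamma M\}$ has length at most $4\gamma$, and a uniform point of $[0,1/(2d)]$ falls in it with probability at most $8d\gamma$.

Fix $j$ and let $V=\mathrm{span}\,R_j([0,\lambda])$. Its dimension $p$ is at most $d$, and we may assume $p\ge1$. In a basis of $V$, put
$$H(y^1,\dots,y^p)=\det\big(R_j(y^1),\dots,R_j(y^p)\big).$$
This polynomial is nonzero and is affine in each of its at most $d^2$ variables.

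Start at a maximizer of $|H|$ on $[0,\lambda]^p$, and replace its coordinates by the random ones, one at a time. Each replacement retains at least a $\gamma$ fraction of $|H|$, except with probability $8d\gamma$. Thus $|H(y^1,\dots,y^p)|\ge\max|H|/\Lambda$, except with probability $8d^3\gamma=1/(2d)$. Cramer's rule and a union bound over $j$ finish the proof. ∎

**Lemma B.2.** *Let $\lambda>0$ and $B=[\lambda/(2d),\lambda]$. In $O(d^5\log d)$ expected rounds, the procedure can either find an $\epsilon$-equilibrium or make $P\cap B$ empty.*

*Proof.* Draw $y^1,\dots,y^d$ as in Lemma B.1 and evaluate every $R_j(y^s)$. For $\mu\in P\cap B$, let $\pi_j(\mu)$ be the probability vector proportional to $(\langle\mu,R_j(y^s)\rangle)_{s\le d}$. It is well defined by (3).

Partition $[0,1]^{d\times d}$ into cubes of side $1/(2d^2\Lambda)$. For each cube that contains $(\pi_j(\mu))_{j\in J}$ for some $\mu\in P\cap B$, choose one such $\mu$ as a representative. The set $Y$ of representatives has size $2^{O(d^4\log d)}$.

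While $Y$ is nonempty, repeat the following steps.

1. Choose $z\in\mathrm{conv}\,Y\subseteq P_0\cap B$ such that every closed halfspace containing $z$ contains at least $|Y|/(d+1)$ points of $Y$. Such a point exists by the centerpoint theorem.
2. Play $x(z)$, and stop if it is an $\epsilon$-equilibrium.
3. Otherwise choose $j$ with $r_j(x(z))>\epsilon$ and evaluate $R_j(z)$. Delete every $\mu'\in Y$ with $\langle\mu',R_j(z)\rangle\le0$.

By (2), each iteration deletes at least a $1/(d+1)$ fraction of $Y$. The loop therefore ends within $O(d^5\log d)$ rounds.

Suppose that the event of Lemma B.1 holds, that $Y$ has been emptied, and that some $\mu$ remains in $P\cap B$. Let $\mu'$ be the representative of its cube. Consider any iteration, and write $R_j(z)=\sum_s\alpha_sR_j(y^s)$ with $|\alpha_s|\le\Lambda$. Since $y^s\le z$, condition (3) gives $\langle\mu,R_j(z)\rangle\ge\max_s\langle\mu,R_j(y^s)\rangle$. Hence $\langle\alpha,\pi_j(\mu)\rangle\ge1/d$, and
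$$\langle\alpha,\pi_j(\mu')\rangle\ge\frac1d-\frac{d\Lambda}{2d^2\Lambda}>0.$$
So $\langle\mu',R_j(z)\rangle>0$ in every iteration, and $\mu'$ was never deleted. This is a contradiction.

An attempt thus succeeds with probability at least $1/2$. The procedure knows $P$, so it can repeat with fresh samples until it succeeds. ∎

**Lemma B.3** (tropical median, cf. [CJ22]). *For every nonempty finite $Z\subset\mathbb R^J_{>0}$ there is $\lambda>0$ such that, for each $j\in J$, at least $|Z|/d$ points $\zeta\in Z$ satisfy $\zeta_j/\lambda_j=\|\zeta/\lambda\|_\infty$.*

*Proof.* The function
$$f(\xi)=\sum_{\zeta\in Z}\Big[\max_j(\ln\zeta_j-\xi_j)+\frac1d\sum_j\xi_j\Big]$$
is convex, piecewise linear and bounded below, so it has a minimizer $\xi$. Put $\lambda=e^\xi$. The derivative of $f$ in the direction that decreases $\xi_j$ is the number of points in question minus $|Z|/d$. This derivative is non-negative. ∎

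**Proof of Theorem 6.1.** Put $\delta=\tau/(4d)$. Let $Z$ be the set of vectors whose coordinates are powers of two in $[\delta,4\kappa]$. Then $\log|Z|=O(d\log\log(4d\kappa/\epsilon))$.

While $Z$ is nonempty, take $\lambda$ from Lemma B.3 and apply Lemma B.2. If no equilibrium is found, then $P\cap B=\emptyset$. We claim that some $j\in J$ satisfies
$$\mu_j/\lambda_j<\tfrac12\|\mu/\lambda\|_\infty\qquad\text{for all }\mu\in P.\tag{4}$$
Otherwise, after scaling, each $j$ has a point $\mu^j\in P$ with $\mu^j\le\lambda$ and $\mu^j_j\ge\lambda_j/2$. The average of these $d$ points would lie in $P\cap B$.

Choose such a $j$, and delete every $\zeta\in Z$ with $\zeta_j/\lambda_j=\|\zeta/\lambda\|_\infty$. Each iteration deletes at least a $1/d$ fraction of $Z$. So in every game, the run finds an equilibrium or empties $Z$ within $O(d^7\log d\cdot\log\log(4d\kappa/\epsilon))$ expected rounds.

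We show that $Z$ cannot be emptied if the game is in $\mathcal G(\kappa)$. Let $\mu^*$ be a certificate and put $\mu^\circ=\mu^*+\delta\mathbf 1$. Then $\mu^\circ\in P_0$, its coordinates lie in $[\delta,2\kappa]$, and
$$\langle\mu^\circ,r(a)+\tau\mathbf 1\rangle\ge\tau-2d\delta>0\qquad\text{for all }a\in A.$$
Therefore $\mu^\circ$ satisfies every instance of (3) and stays in $P$. Choose $\zeta^\circ\in Z$ with $\mu^\circ\le\zeta^\circ<2\mu^\circ$. By (4), in every iteration
$$\zeta_j^\circ/\lambda_j<2\mu^\circ_j/\lambda_j<\|\mu^\circ/\lambda\|_\infty\le\|\zeta^\circ/\lambda\|_\infty.$$
So $\zeta^\circ$ is never deleted.

If $\kappa$ is unknown, start with the guess $1$. Whenever $Z$ is emptied, restart with a guess that doubles $\log\log(4d\kappa/\epsilon)$. The costs form a geometric series. ∎

## C Analysis for the Lower Bound

All players now have actions $\pm1$. We specify a game by *gains* $g_i(a_{-i})$, with $u_i(a)=a_ig_i(a_{-i})/2$. Gains in $[-2,2]$ give admissible utilities, and
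$$G_\mu(a):=\langle\mu,r(a)\rangle=-\sum_i\mu_{i,-a_i}\,a_i\,g_i(a_{-i}).$$
A *linear query* to a vector returns its inner product with a vector of our choice. A round amounts to one linear query to each player's table of gains. We regard procedures as defined on all feedback sequences, with an arbitrary output where necessary.

Let $q$ be large, and put $K=\{\pm1\}^q$ and $\beta=2^{-q/4}$.

### C.1 Exact linear queries

**Lemma C.1.** *Let $Z=(Z_k)_{k\in K}$ consist of independent standard Gaussian vectors of equal dimension, and let $w\in K$ be uniform and independent of $Z$. Obtain $Z'$ by replacing $Z_w$ with a fixed vector $b$. For any algorithm making $T$ linear queries, the laws of $(w,\text{transcript})$ under $Z$ and $Z'$ are within $3(T+\|b\|^2)2^{-q/3}$.*

*Proof.* We may assume that $T\le2^q$, that the algorithm is deterministic, and that its queries are orthonormal. Under $Z$, the answer vector $y$ is standard Gaussian and independent of $w$.

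Let $E=E(y)$ have the queries as rows, and let $E_k$ be its columns in block $k$. Put $\gamma=2^{-2q/3}$. Since $\sum_k\|E_k\|_F^2=T$, under $Z$ we have $\|E_w\|_F^2\le\gamma$ except with probability $T2^{-q/3}$.

Fix $(w,y)$ with $\|E_w\|_F^2\le\gamma$. Multiplying the successive conditional densities shows that the density of $y$ given $w$ under $Z'$ equals that of $N(E_wb,\,I-E_wE_w^\top)$ at $y$. This covariance has determinant at most $1$ and inverse at most $(1+2\gamma)I$. The likelihood ratio of $Z'$ to $Z$ is therefore at least
$$\exp\Big(-\tfrac12\big[(1+2\gamma)(\|y\|+\sqrt\gamma\|b\|)^2-\|y\|^2\big]\Big)\ge1-2\sqrt\gamma\,(\|y\|^2+\|b\|^2).$$
The distance is the expectation under $Z$ of $(1-\text{ratio})_+$. This is at most $T2^{-q/3}+2\sqrt\gamma(T+\|b\|^2)$. ∎

**Lemma C.2.** *Let $F$ be a standard Gaussian vector, $\Pi$ a coordinate projection, and $b\in\ker\Pi$. A deterministic algorithm makes $T_1+T_2$ linear queries to $Y=\Pi F+b$. Say that* exposure *occurs if the span of the first $T_1$ queries contains a unit vector $e$ with $\|\Pi e\|^2<1/2$. Let $p$ be the probability of exposure when $b=0$. Then there is a simulator that makes $T_2$ linear queries to $b$ and, for every $b$, reproduces the transcript within distance $p+\|b\|$.*

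*Proof.* Orthonormalize the first $T_1$ queries, discard the dependent ones, and stop before any query that would cause exposure. Along a stopped path with query matrix $E$, we have $\Sigma=E\Pi E^\top\succeq I/2$. The successive answers have the conditional laws of $N(Eb,\Sigma)$.

By the chain rule, the relative entropy between the stopped transcripts for $b$ and for $0$ is
$$\mathbb E\big[\tfrac12(Eb)^\top\Sigma^{-1}Eb\big]\le\|b\|^2.$$
By Pinsker's inequality they are within $\|b\|$.

Given first-phase answers $y$ without exposure, Gaussian conditioning shows that $Y$ has the law of
$$Y'+\Pi E^\top\Sigma^{-1}(y-EY'),\qquad Y'=\Pi F'+b,$$
where $F'$ is a fresh standard Gaussian vector. Given $F'$ and $y$, this is a known affine function of $b$.

The simulator runs the first phase with $b=0$ and aborts on exposure. It then draws $F'$ and answers each later query from this formula, using one query to $b$. ∎

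We use the following consequence of [BR17, Theorem 2.2]. There is a constant $\alpha\in(0,1/2]$ such that, for large $q$, finding an $\alpha$-equilibrium of a $q$-player binary-action game with payoffs in $[0,1]$ takes $2^{\Omega(q)}$ bits of bounded-error randomized communication. Here the players' payoff tables are divided between two parties. Public coins may be allowed, by Newman's theorem.

**Lemma C.3.** *There are $\epsilon_0>0$ and $c_0\in(0,1/20]$ such that, for large $q$, no procedure with at most $2^{c_0q}$ rounds finds an $\epsilon_0$-equilibrium with probability at least $1/4$ in every $q$-player game with gains in $[-4/3,4/3]$.*

*Proof.* Put $\epsilon_0=\alpha/2$ and $\sigma=\epsilon_0/q$, and suppose such a procedure uses $T\le2^q$ rounds. An instance of the communication problem is strategically equivalent to a game with gains $\ell_i$ in $[-1,1]$.

Add independent $N(0,\sigma^2)$ noise to every gain. With probability $1-o(1)$, no gain moves by more than $\epsilon_0$. Running the procedure on the noisy game thus gives an $\alpha$-equilibrium of $\ell$ with probability at least $1/4-o(1)$.

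The two parties simulate this run. They orthonormalize the queries to each table separately. Given the past, the answer to a new unit query $e$ to table $i$ has law $N(\langle e,\ell_i\rangle,\sigma^2)$, and the owner of the table can sample it. The owner announces the dyadic interval of length $4^{-q}$ that contains the sample, aborting if it lies outside $[-2^q,2^q]$. Both parties replace the answer by a public uniform point of that interval.

Each answer costs $O(q)$ bits. Since $|\langle e,\ell_i\rangle|\le 2^{q/2}$, its law changes by $O(4^{-q}/\sigma)$, so the total change is $o(1)$. The parties verify the output with two bits and repeat $O(1)$ times. Hence $q^2T\ge2^{\Omega(q)}$. ∎

### C.2 Locks

A *gate at* $w\in K$ is a random vector $\varphi$ with $\varphi_w=0$ and $\varphi_k=1+\xi_k/(4q)$ for $k\ne w$, where the $\xi_k$ are independent standard Gaussians. The zero at $w$ corresponds to $\xi_w=-4q$.

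A *lock of depth* $h\le q/20$ has $hq$ players. Its *data* are their gains $g_i$ and $q$ further functions $p_1,\dots,p_q$ on $K^h$, called outputs. It also has a positive vector $\lambda$, indexed by the actions, which cannot be queried.

The law $\mathcal L_h(S,M)$ of a lock depends on a slack $S\ge S_0:=4^{q^2}$ and a message $M\in K\cup\{0\}$. We define it recursively, together with a number $U_h(S)\ge S$.

At depth $0$ there are no players, $p=SM$, and $U_0(S)=S$. For $h\ge1$, put
$$V=U_{h-1}(S),\qquad W=U_{h-1}(2SV),\qquad\eta=W^{-q^2-4},\qquad U_h(S)=W^{q^2+6}.$$
Draw $w\in K$ uniformly. Given $w$, independently draw a gate $\varphi$ at $w$ and two locks
$$(g',p',\lambda')\sim\mathcal L_{h-1}(2SV,w),\qquad(g'',p'',\lambda'')\sim\mathcal L_{h-1}(S,M).$$

Write a profile as $(a,k)$, where $a$ belongs to the $(h-1)q$ old players and $k\in K$ to the $q$ new players. Let $\lambda'(a)=\prod_l\lambda'_{l,a_l}$. The data of the new lock are $2/\eta$ times the following table, in which $F$ is a fresh standard Gaussian for each entry.

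| | $k\ne w$ | $k=w$ |
|---|---|---|
| gain of old player $i$ | $\varphi_k\,g_i'(a_{-i})+W^{-2}F$ | $\eta\, g_i''(a_{-i})/\big(\lambda'_{i,-a_i}\lambda'(a)\big)$ |
| output $j$ | $W^{-2}F$ | $\eta\, p_j''(a)/\lambda'(a)$ |
| gain of new player $j$ | $p_j'(a)$ | $p_j'(a)$ |

The product $\lambda'_{i,-a_i}\lambda'(a)$ does not depend on $a_i$, so no gain depends on its player's own action. For the old players set $\lambda=\lambda'\lambda''$. For the new players set $\lambda_{j,w_j}=1$ and $\lambda_{j,-w_j}=\eta W^{-2}$.

By *cell $k$* we mean the entries of the first two rows with that value of $k$. A realization is *tame* if every Gaussian used in the recursion has absolute value at most $2q$. Nonzero gate values then lie in $[1/2,3/2]$. A lock and one further gate use at most $4^{q^2}$ Gaussians, so they are tame except with probability $\beta$.

**Lemma C.4.** *Let $U=U_h(S)$, and consider a tame lock drawn from $\mathcal L_h(S,M)$.*

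*(a) All data entries have absolute value at most $U$, and $1/U\le\lambda\le1$.*

*(b) Suppose $M\in K$ and $\lambda/S\le\mu\le S\lambda$. For every nonempty $I\subseteq[q]$ and every $t\in[1/S,S]^I$, at every profile,*
$$G_\mu+\sum_{j\in I}t_jM_jp_j\ge1.$$

*(c) $\log U_h(S_0)\le\frac12(4q^2)^{2^h}$.*

*Proof.* We use induction on $h$. The case $h=0$ is immediate. Note that $W\ge2SV$.

(a) Cell $w$ has at most $S$ entries, each of size at most $\eta VW^{q^2}$. Before scaling, therefore,
$$\|\text{cell }w\|\le\eta SVW^{q^2}\le W^{-3}.\tag{5}$$
The other entries of the table have size at most $2W$. After scaling, every entry has size at most $4W/\eta\le U$. Also $1\ge\lambda\ge\min\{1/(VW),\eta W^{-2}\}=1/U$.

(b) It suffices to prove the bound $\eta/2$ for the unscaled table. The new players with $k_j=w_j$ together contribute at least $-qS\eta W^{-2}\cdot W\ge-\eta/2$. We show that the other terms sum to at least $\eta$. Let $\bar\mu$ be the restriction of $\mu$ to the old players, and let $G'$ and $G''$ refer to the two smaller locks.

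Suppose $k\ne w$. The terms containing $F$ total at most $2q^3SW^{-2}\le1/4$ in absolute value. The remaining terms equal
$$G'_{\varphi_k\bar\mu}(a)+\sum_{j:k_j\ne w_j}\mu_{j,w_j}\,w_j\,p_j'(a).$$
Since $1/V\le\lambda''\le1$, the vector $\varphi_k\bar\mu$ lies between $\lambda'/(2SV)$ and $2SV\lambda'$. By induction this expression is at least $1$.

Suppose $k=w$. The terms of the old players and of the outputs sum to
$$\frac\eta{\lambda'(a)}\Big[G''_{\bar\mu/\lambda'}(a)+\sum_{j\in I}t_jM_jp''_j(a)\Big].$$
The vector $\bar\mu/\lambda'$ lies between $\lambda''/S$ and $S\lambda''$, and $\lambda'(a)\le1$. By induction this expression is at least $\eta$.

(c) Suppose $U_{h-1}(S)\le S^e$ for all $S\ge S_0$, where $e\ge1$. Then $2SV\le S^{3e}$ and $W\le S^{3e^2}$, so $U_h(S)\le S^{4q^2e^2}$. It follows that $\log U_h(S)\le(4q^2)^{2^h-1}\log S$. Finally, $\log S_0=2q^2$. ∎

**Lemma C.5.** *Let $S\ge S_0$ and $M\in K$. For any algorithm making at most $2^h-1$ linear queries to the data, its outputs under $\mathcal L_h(S,M)$ and $\mathcal L_h(S,0)$ are within $\Delta_h:=4\beta(3^h-1)$.*

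*Proof.* For $h=0$ there are no queries. For $h\ge1$, put $T=2^{h-1}-1$ and fix a deterministic algorithm with $2T+1$ queries. We ignore the known factor $2/\eta$.

*Step 1: the first $T+1$ queries miss cell $w$.* Consider three modified experiments.

- In $X_1$, cell $w$ is set to zero.
- In $X_2$, cell $w$ is zero and the first smaller lock has message $0$ instead of $w$.
- In $X_3$, that lock has message $0$ and cell $w$ is generated like every other cell.

We compare the laws of $w$ together with the first $T$ answers. Given $w$, $\varphi$ and $F$, each query in $X_1$ or $X_2$ is one query to the first smaller lock plus a known constant. By induction these two laws are within $\Delta_{h-1}$.

In $X_2$ and $X_3$ that lock is independent of $w$, and we condition on it. The data are then an affine function of the blocks $(\xi_k,F_k)$, where $F_k$ is the noise in cell $k$. Experiment $X_2$ arises from $X_3$ by replacing block $w$ with $(-4q,0)$. Since $T\le2^{q/20}$, Lemma C.1 bounds the distance by $\beta$.

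The first $T$ answers determine the first $T+1$ queries. Restrict these queries to the cells, and let the rows of $E$ be an orthonormal basis of their span. In $X_3$, the matrix $E$ is independent of $w$, so $\Pr(\|E_w\|_F^2>1/2)\le2(T+1)2^{-q}\le\beta$. Consequently,
$$\Pr_{X_1}\big(\|E_w\|_F^2>1/2\big)\le\Delta_{h-1}+2\beta.\tag{6}$$

*Step 2: only $T$ queries reach the second smaller lock.* Return to the true lock, with message $M$ or $0$. Condition on $w$, $\varphi$ and $(g',p',\lambda')$. These are independent of the second smaller lock, and their law does not depend on the message.

After subtracting known terms and multiplying by $W^2$, each query is a query to $\Pi F+b$. Here $\Pi$ projects onto the cells other than $w$, and $b$ is a known linear image of $(g'',p'')$ supported on cell $w$. By (5), $\|b\|\le1/W\le\beta$ whenever the second smaller lock is tame.

The case $b=0$ is $X_1$, and exposure in the first $T+1$ queries implies $\|E_w\|_F^2>1/2$. Apply Lemma C.2 with $T_1=T+1$ and $T_2=T$, letting the simulator draw the conditioned variables itself. This gives an algorithm with $T$ queries to the second smaller lock. By (6) and the tameness bound, its output is within $\Delta_{h-1}+4\beta$ of the true transcript, for either message.

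By induction, the simulator's outputs for the two messages are within $\Delta_{h-1}$. The total distance is at most $3\Delta_{h-1}+8\beta=\Delta_h$. ∎

### C.3 Proof of Theorem 6.2

Put $\epsilon_1=\epsilon_0/4$, $c=c_0/4$ and $q=\lfloor\sqrt n\rfloor$. Let $h\ge0$ be the largest integer with
$$2^h\le\min\{\log\log\kappa/\log(4n),\ 2^{c_0q}\}.$$
It suffices to rule out $nT\le2^h-1$, so assume this inequality.

*The game.* Let $\ell$ be any $q$-player game with gains in $[-4/3,4/3]$. Draw a uniform $w\in K$, a gate $\varphi$ at $w$, and a lock $(g,p,\lambda)\sim\mathcal L_h(S_0,w)$. Put $U=U_h(S_0)$. We use three groups of players:

- $hq$ lock players, with profile $a$ and gains $\varphi_k\,g_i(a_{-i})/U$;
- $q$ key players, with profile $k$ and gains $p_j(a)/U$;
- $q$ light players, with profile $y$ and gains $\varphi_k\,\ell_i(y_{-i})$.

The remaining players have zero gains and affect nobody. In a tame realization, all gains lie in $[-2,2]$.

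*Membership.* Assume the realization is tame. Let $\mu$ equal $\lambda$ on the lock players. Give key player $j$ weight $1$ on $w_j$ and $0$ on $-w_j$. Give each action of a light player weight $1/(2qU)$, and each remaining action weight $1$.

If $k=w$, every term of $G_\mu$ vanishes. If $k\ne w$, Lemma C.4(b) applied to $\varphi_k\lambda$ shows that the lock and key players contribute at least $1/U$. The light players contribute at least $-1/U$. So $G_\mu\ge0$ everywhere.

The numbers $m_i(\mu)$ have ratio at most $2qU\le U^2$, and $U^2\le\kappa$ by Lemma C.4(c). After rescaling $\mu$, Lemma 5.1 places the game in $\mathcal G(\kappa)$.

*The key is not found.* Run the procedure on this game, and consider the joint law of $w$ and its output $x$.

First change the message of the lock to $0$. Given $w$ and $\varphi$, the run makes at most $nT$ linear queries to the lock. By Lemma C.5 the law moves by at most $\Delta_h\le4\cdot3^{q/20}2^{-q/4}=o(1)$.

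Next generate $\varphi_w$ like the other gate values. Given the lock, the run makes at most $nT$ linear queries to $\xi$. By Lemma C.1 the law moves by $o(1)$.

Now $x$ is independent of $w$, so its key players put probability more than $1/2$ on $w$ with probability at most $2^{-q}$. In the original experiment this event therefore has probability $o(1)$.

*Conclusion.* With probability at least $1/2-o(1)$, the realization is tame, $x$ is an $\epsilon_1$-equilibrium, and $\Pr_{x}(k=w)\le1/2$. In that case $\mathbb E_x\varphi_k\ge1/4$. The deviation gains of the light players are $\mathbb E_x\varphi_k$ times those in $\ell$, so these players play an $\epsilon_0$-equilibrium of $\ell$. The whole experiment can be simulated with $T\le2^{c_0q}$ rounds on $\ell$. This contradicts Lemma C.3. ∎

## D Learning with Corruptions

**Proof of Theorem 7.1.** Put $\sigma=\epsilon/(32n\kappa)$. We have $\|v_i(\tilde x)-v_i(x)\|_\infty\le\sum_l\|\tilde x_l-x_l\|_1$. Prescribing a profile $x$ for $1+\lfloor C/\sigma\rfloor$ rounds and averaging therefore estimates $v(x)$ within $\sigma$. This gives an estimate of $r(x)$ that lies in $[-2,2]^J$ and has error at most $2\sigma$ in each coordinate.

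Start from the convex body $Q=\{\mu\ge0:1\le m_i(\mu)\le2\kappa\ \forall i\}$. It contains a certificate $\mu^*$, and its points have $\ell_1$-norm at most $2n\kappa$.

At the centroid $z$ of the current body, estimate $r(x(z))$. If no estimate exceeds $3\epsilon/4$, output $x(z)$, which is an $\epsilon$-equilibrium. Otherwise we have found $(i,b)$ with $r_{ib}(x(z))\ge\epsilon/2$. Let $\hat r$ be an estimate of $r(b,x(z)_{-i})$. By (1) and the certificate property,
$$\langle z,\hat r\rangle\le-3\epsilon/8,\qquad\langle\mu^*,\hat r\rangle\ge-\epsilon/8.$$
Intersect the body with the halfspace $\{\mu:\langle\mu-z,\hat r\rangle\ge0\}$.

On the set $\mu^*+\sigma(Q-\mu^*)$, the form $\langle\cdot,\hat r\rangle$ differs from its value at $\mu^*$ by at most $8n\kappa\sigma=\epsilon/4$. This set has volume $\sigma^d\,\mathrm{vol}(Q)$ and survives every cut. By Grünbaum's inequality, a cut through the centroid retains at most a $1-1/e$ fraction of the volume. Hence there are $O(d\log(1/\sigma))$ cuts, and each uses two estimates. ∎

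**Proof of Theorem 7.2.** Put $q=\lfloor n/3\rfloor$ and $\theta=2q/\kappa\le1/3$. Suppose $T\le\min\{\kappa C/n^2,2^{cn}\}$, so that $T\le 2^{c_0q}$. Take $\ell$, $w$ and $\varphi$ as in Section C.3, and use the following players:

- $q$ auxiliary players, with profile $s$ and constant gain $-1$;
- $q$ key players, with profile $k$ and gains $\big((1-\theta)(1+s_j)+\theta w_j\big)/2$;
- $q$ light players, with profile $y$ and gains $\varphi_k\,\ell_i(y_{-i})$.

Any remaining players have zero gains.

*Membership.* Assume the gate is tame. Give each auxiliary player weight $1$ on the action $-1$, and key player $j$ weight $1$ on $w_j$. Their other actions get weight $0$. Give each action of a light or remaining player weight $\theta/(4q)$. The numbers $m_i(\mu)$ have ratio $2q/\theta=\kappa$.

Auxiliary player $j$ contributes $\mathbf 1\{s_j=1\}$ to $G_\mu$. Key player $j$ contributes $0$ if $k_j=w_j$, and at least $\theta/2-\mathbf 1\{s_j=1\}$ otherwise. The light players contribute $0$ if $k=w$, and at least $-\theta/2$ otherwise. So the game is in $\mathcal G(\kappa)$.

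*The adversary.* Only the auxiliary players are corrupted. If the prescribed mean of $s_j$ is $\bar s_j$, the adversary changes it to the solution $\tilde s_j$ of
$$(1-\theta)\tilde s_j+\theta w_j=(1-2\theta)\bar s_j.$$
Then $|\tilde s_j|\le1$ and $|\tilde s_j-\bar s_j|\le3\theta$. A round costs at most $3q\theta\le n^2/\kappa$, so the budget lasts for $T$ rounds.

Key player $j$ now observes the gain $\big(1-\theta+(1-2\theta)\bar s_j\big)/2$, which does not involve $w$. The feedback thus depends on $w$ only through $qT$ linear queries to the gate. By Lemma C.1, the output puts probability more than $1/2$ on $k=w$ with probability $o(1)$. The last paragraph of Section C.3 applies unchanged and contradicts Lemma C.3. ∎
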